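# Gradient Descent on Linear Models with a Softmax-Type Nonlinearity: Convergence and Obtuse Angles

Claude

*Autonomous unpublished manuscript*

# Abstract

On a linear model followed by a scalar nonlinearity with positive derivative, gradient descent on the squared loss with a small stepsize converges to the interpolator closest to its initialisation, provided an interpolator exists. We determine how far this extends to softmax-type nonlinearities, by which we mean the mean maps of exponential families with finite support. The range of such a map is the interior of a polytope. We take labels in this range and a constant stepsize no larger than the inverse of an explicit smoothness bound.

The scalar result holds for all realisable datasets if and only if the nonlinearity acts coordinatewise in some orthonormal basis. It holds for all datasets with linearly independent features if and only if the polytope has no obtuse dihedral angle. In particular, it holds for softmax with independent features. From any obtuse angle, we construct data on which every stationary point is an interpolator, yet gradient descent started at zero escapes to infinity with its loss bounded away from zero. This persists under small perturbations of the data. For every softmax-type nonlinearity, convergence is restored if the features are independent and sufficiently well conditioned.

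# Chapter 1

# Introduction

## 1.1 Motivation and Literature Review

Descriptions of implicit bias often assume that the algorithm fits the data and then identify its limit (Gunasekar et al. [6]). For a nonconvex loss, this assumption needs a proof. Oymak and Soltanolkotabi [10, Theorem 4.1] give one for the model $x\mapsto\psi(\langle w,x\rangle)$ with squared loss, when $\psi'$ is bounded above and away from zero. The dissertation [1, Lemma 2.17, Proposition 2.18] removes these bounds. It observes that the distance to the closest interpolator never increases, so the iterates stay in a compact set on which $\psi$ cannot saturate. This covers the sigmoid.

With several outputs, the sigmoid is replaced by softmax or, more generally, by the map from the natural parameter of a finite exponential family to its mean (Wainwright and Jordan [16]). Such maps also give marginals of graphical models and smoothed selections of subsets. Their Jacobians are positive definite, which is the natural analogue of $\psi'>0$. Is that enough?

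**Question 1.** For which of these nonlinearities does gradient descent converge to the closest interpolator whenever an interpolator exists?

Only for those that split into scalar nonlinearities along orthogonal axes. Every other one, including softmax with three classes, has a spurious local minimum on some realisable dataset. Within this class, [1, Proposition 2.18] therefore has no nontrivial extension.

These minima need linearly dependent features. In an overparametrised model the features are typically independent, and then every stationary point interpolates.

**Question 2.** For which of these nonlinearities does gradient descent converge to the closest interpolator whenever the features are linearly independent?

Exactly for those whose range has no obtuse dihedral angle. By a theorem of Coxeter [5], the polytopes in question are orthogonal products of simplices. The weights of the exponential family play no role. Both answers concern the squared loss, labels in the range of the nonlinearity and small constant stepsizes. Theorem 3.9 gives the precise statement.

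Several known results are related. Auer et al. [3] and Brady et al. [4] show failures of gradient descent for a single neuron with squared loss, on data that no finite weights fit exactly. Kivinen and Warmuth [8] treat vector-valued nonlinearities by passing to a matching loss, which is convex. Softmax policy gradient converges globally in the tabular case (Agarwal et al. [2]), but can fail with linear features (Mei et al. [9]). There the optimum itself lies at infinity, whereas in our examples it is finite. Tsiolis et al. [13, Appendix E.2] analyse the squared loss on softmax in an idealised population model, and Varre et al. [14] find that softmax saturates when a value matrix is trained jointly with it. We know of no earlier answer to either question.

## 1.2 A Note on Organisation and Originality

Chapter 2 proves the convergence results. Chapter 3 constructs the counterexamples and states the classification. Two elementary facts about polytopes are proved in Appendix A.

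Proposition 2.1 is from [1]. To our knowledge, Propositions 2.3, 2.4, 3.5, 3.6 and 3.8 are new. Their proofs borrow some ideas. The possible limits in Lemma 2.2 are familiar from Kirwan's study of the squared norm of a moment map [7]. Proposition 2.3 ends with an argument of Polyak [11]. The eventually monotone quantity in Proposition 2.4 is in the spirit of [2]. Escape at logarithmic speed is the behaviour that Soudry et al. [12] found for exponentially tailed losses, although here it leads away from the solution.

## 1.3 Problem Setup

Matrices are bold and sets are calligraphic. We write $\|\cdot\|$ for the Euclidean and Frobenius norms, and $\|\cdot\|_2$ for the operator norm. The constant $C$ may change from line to line. We write $f\asymp g$ if $f/g$ lies between two positive constants.

**Definition 1.1.** Let $\mathcal A\subset\mathbb R^k$ be a finite set whose convex hull $\mathcal P$ has nonempty interior, and let $\nu_a>0$ for $a\in\mathcal A$. Put
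$$\phi(z)=\log\sum_{a\in\mathcal A}\nu_ae^{\langle a,z\rangle},\qquad p_a(z)=\nu_ae^{\langle a,z\rangle-\phi(z)},\qquad \psi(z)=\nabla\phi(z)=\sum_{a\in\mathcal A}p_a(z)\,a.$$
We call $\psi$ a *softmax-type nonlinearity*. It is *coordinatewise* if $\psi(z)=(\psi_1(z_1),\dots,\psi_k(z_k))$ in some orthonormal basis.

The Jacobian $\psi'(z)$ is the covariance matrix of $a$ under $p(z)$. It is positive definite, and $\psi$ is an analytic diffeomorphism from $\mathbb R^k$ onto $\operatorname{int}\mathcal P$ [16, Section 3]. Let $\Delta$ be the diameter of $\mathcal P$.

**Definition 1.2.** Two facets of $\mathcal P$ are *adjacent* if they meet in a nonempty face of dimension $k-2$. The polytope is *obtuse* if some two adjacent facets have outer normals with positive inner product, that is, if some dihedral angle exceeds $\pi/2$.

A *dataset* consists of features $X_1,\dots,X_n\in\mathbb R^d$, not all zero, and labels $Y_1,\dots,Y_n\in\operatorname{int}\mathcal P$. The matrix $\mathbf X$ has rows $X_i$. For $\mathbf W\in\mathbb R^{k\times d}$, define
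$$\ell(z,y)=\tfrac12\|\psi(z)-y\|^2,\qquad R(\mathbf W)=\sum_{i=1}^n\ell(\mathbf WX_i,Y_i).$$
The usual factor $1/n$ is absorbed into the stepsize. The set of interpolators is
$$\mathcal G=\{\mathbf W:\mathbf WX_i=\psi^{-1}(Y_i)\text{ for all }i\}.$$
The dataset is *realisable* if $\mathcal G\neq\emptyset$, which is automatic for linearly independent features. We have
$$\nabla R(\mathbf W)=\sum_{i=1}^n\nabla\ell(\mathbf WX_i,Y_i)X_i^T,\qquad\nabla\ell(z,y)=\psi'(z)(\psi(z)-y).\tag{1.1}$$
Hence, for independent features, every stationary point of $R$ lies in $\mathcal G$.

Since $\sum_ap_a(z)(a-\psi(z))=0$, for all $b,v\in\mathbb R^k$ we have
$$\langle v,\nabla\ell(z,y)\rangle=\sum_ap_a(z)\,\langle a-b,v\rangle\,\langle a-\psi(z),\psi(z)-y\rangle.\tag{1.2}$$
Moreover,
$$v^T\nabla^2\ell\,v=\|\psi'v\|^2+\sum_ap_a\langle a-\psi,v\rangle^2\langle a-\psi,\psi-y\rangle.$$
As $\|\psi'\|_2\le\Delta^2/4$, this gives $\|\nabla^2\ell\|_2\le\Delta^4$. Thus $\nabla R$ is Lipschitz with constant
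$$L:=\Delta^4\|\mathbf X\|_2^2.$$
A stepsize is *admissible* if $0<\eta\le1/L$.

**Algorithm 1:** Gradient Descent

**Input:** initialisation $\mathbf W_1$ and an admissible stepsize $\eta$;
**for** $t\in\mathbb N$ **do** $\mathbf W_{t+1}=\mathbf W_t-\eta\nabla R(\mathbf W_t)$ **end**

Smoothness gives the descent inequality
$$R(\mathbf W_{t+1})\le R(\mathbf W_t)-\tfrac\eta2\|\nabla R(\mathbf W_t)\|^2.\tag{1.3}$$

**Definition 1.3.** On a realisable dataset, gradient descent *succeeds* if, for every initialisation and every admissible stepsize,
$$\mathbf W_t\longrightarrow\operatorname*{arg\,min}_{\mathbf W\in\mathcal G}\|\mathbf W-\mathbf W_1\|.$$
It *fails* if $\inf_tR(\mathbf W_t)>0$ for $\mathbf W_1=0$ and every admissible stepsize.

By (1.1), $\mathbf W_t-\mathbf W_1$ is orthogonal to the affine space $\mathcal G$. To prove success, it is therefore enough to prove convergence to some point of $\mathcal G$.

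# Chapter 2

# Convergence

## 2.1 Limits of the Predictions

We first recall the known case in our normalisation.

**Proposition 2.1.** [1, Proposition 2.18] If $\psi$ is coordinatewise, gradient descent succeeds on every realisable dataset.

*Proof.* In the basis of Definition 1.1, the rows of $\mathbf W_t$ evolve independently. Let $w_t$ be row $j$, and let $w^\dagger$ be row $j$ of the closest interpolator. By the mean value theorem,
$$w_{t+1}-w^\dagger=(\mathbf I-\eta\mathbf X^T\mathbf D_t\mathbf X)(w_t-w^\dagger).$$
Here $\mathbf D_t$ is diagonal, and its $i$th entry is a product of two values of $\psi_j'$ on the segment between $\langle w_t,X_i\rangle$ and $\langle w^\dagger,X_i\rangle$. The entries lie in $(0,\Delta^4]$, so $\|w_t-w^\dagger\|$ never increases. By compactness, they are bounded away from zero. The update is then a uniform contraction on $\operatorname{Im}(\mathbf X^T)$, which contains $w_t-w^\dagger$. □

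For other nonlinearities, we must allow the predictions to approach the boundary of $\mathcal P$. This requires some notation.

Let $\mathcal F$ be a nonempty face, possibly $\mathcal P$ itself. Let $\mathcal T_{\mathcal F}$ be the linear space parallel to $\mathcal F$ and $\Pi_{\mathcal F}$ the orthogonal projection onto it. Define $\psi_{\mathcal F}$ by the formula for $\psi$, with $\mathcal A\cap\mathcal F$ in place of $\mathcal A$. Then $\psi_{\mathcal F}(z)$ depends only on $\Pi_{\mathcal F}z$, and $\psi_{\mathcal F}$ is a diffeomorphism from $\mathcal T_{\mathcal F}$ onto the relative interior $\operatorname{ri}\mathcal F$. Its Jacobian is positive definite on $\mathcal T_{\mathcal F}$ and zero on $\mathcal T_{\mathcal F}^\perp$.

Let $m_{\mathcal F}(z)=\sum_{a\notin\mathcal F}p_a(z)$. The derivatives of $\psi$ are polynomials in $(p_a)$. Those of $\psi_{\mathcal F}$ are the same polynomials in the probabilities conditioned on $\mathcal F$. Hence all derivatives of each fixed order are bounded, and
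$$\|\psi-\psi_{\mathcal F}\|+\|\psi'-\psi_{\mathcal F}'\|+\|\psi''-\psi_{\mathcal F}''\|\le Cm_{\mathcal F}.\tag{2.1}$$

**Lemma 2.2.** Let the features be linearly independent and the stepsize admissible. For each $i$, the prediction $\psi(\mathbf W_tX_i)$ converges to some $\mu_i\in\mathcal P$. If $\mathcal F_i$ is the face with $\mu_i\in\operatorname{ri}\mathcal F_i$, then
$$\mu_i-Y_i\perp\mathcal T_{\mathcal F_i},\qquad m_{\mathcal F_i}(\mathbf W_tX_i)\to0,\qquad\Pi_{\mathcal F_i}\mathbf W_tX_i\text{ converges}.$$

*Proof.* Write $z_t=\mathbf W_tX_i$. By (1.3), $\nabla R(\mathbf W_t)\to0$. Independence of the features then gives $\nabla\ell(z_t,Y_i)\to0$.

Suppose that $\psi(z_t)\to\mu\in\operatorname{ri}\mathcal F$ along a subsequence. Choose an affine function that is nonnegative on $\mathcal P$ and vanishes there exactly on $\mathcal F$. Evaluating it at $\psi(z_t)$ shows that $m_{\mathcal F}(z_t)\to0$ along the subsequence. By (2.1), $\psi_{\mathcal F}(z_t)\to\mu$, so $\Pi_{\mathcal F}z_t$ tends to some $\hat z$. Passing to the limit in the gradient gives
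$$\psi_{\mathcal F}'(\hat z)(\mu-Y_i)=0.$$
Thus $\mu$ is the orthogonal projection of $Y_i$ onto the affine hull of $\mathcal F$.

It follows that the bounded sequence $\psi(z_t)$ has finitely many cluster points. Its increments tend to zero, so it converges. The preceding argument now applies to the whole sequence. □

## 2.2 Polytopes without Obtuse Angles

Can $\mu_i$ lie on the boundary? If $\mathcal P$ is not obtuse, moving probability off the limiting face lowers the loss to first order. Any excess of the loss over its limit must then come from displacement within the face, where the nonlinearity is not saturated. This forces convergence so fast that the iterates travel only a finite distance.

**Proposition 2.3.** If $\mathcal P$ is not obtuse, gradient descent succeeds on every dataset with linearly independent features.

*Proof.* Fix a sample and drop its index from the notation of Lemma 2.2. Write
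$$r=\mu-Y,\qquad m_t=m_{\mathcal F}(z_t),\qquad g_t=\nabla\ell(z_t,Y).$$
We have $\langle a-\mu,r\rangle=0$ for $a\in\mathcal F$. By Lemma A.2, there is $\gamma>0$ such that $\langle a-\mu,r\rangle\le-\gamma$ for all $a\in\mathcal A\setminus\mathcal F$. Therefore
$$\begin{aligned}\ell(z_t,Y)-\tfrac12\|r\|^2&=\langle\psi(z_t)-\mu,r\rangle+\tfrac12\|\psi(z_t)-\mu\|^2\\&\le-\gamma m_t+\tfrac12\|\psi(z_t)-\mu\|^2.\end{aligned}\tag{2.2}$$
Since $r\perp\mathcal T_{\mathcal F}$, equation (2.1) gives
$$g_t=\psi_{\mathcal F}'(z_t)(\psi_{\mathcal F}(z_t)-\mu)+O(m_t).$$
The vector $\psi_{\mathcal F}(z_t)-\mu$ lies in $\mathcal T_{\mathcal F}$. On this space, $\psi_{\mathcal F}'(z_t)$ is uniformly positive definite because $\Pi_{\mathcal F}z_t$ converges. Using (2.1) again,
$$\|\psi(z_t)-\mu\|\le C(\|g_t\|+m_t).$$
As $m_t\to0$, the right side of (2.2) is at most $C\|g_t\|^2$ for all large $t$.

Let $R_*=\lim_tR(\mathbf W_t)$. Summing over the samples and using independence of the features,
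$$0\le R(\mathbf W_t)-R_*\le C\|\nabla R(\mathbf W_t)\|^2$$
for all large $t$. By (1.3), $R(\mathbf W_t)-R_*$ decays geometrically. So does
$$\|\mathbf W_{t+1}-\mathbf W_t\|^2\le2\eta\,(R(\mathbf W_t)-R_*).$$
Hence $\mathbf W_t$ converges. Its limit is stationary and so lies in $\mathcal G$. □

## 2.3 Well-Conditioned Features

For an arbitrary polytope, a condition on the features can replace the condition on the angles.

**Proposition 2.4.** Let $\psi$ be any softmax-type nonlinearity and let the features be linearly independent. Let $\kappa$ be the condition number of $\mathbf K=\mathbf X\mathbf X^T$, and let $\rho=\min_i\operatorname{dist}(Y_i,\partial\mathcal P)$. If
$$\frac{\kappa-1}{\kappa+1}<\frac\rho\Delta,$$
then gradient descent succeeds.

*Proof.* Choose $\theta>0$ with $\|\mathbf I-\theta\mathbf K^{-1}\|_2=(\kappa-1)/(\kappa+1)$. Let $z_{i,t}$ and $u_{i,t}$ be the columns of $\mathbf Z_t=\mathbf W_t\mathbf X^T$ and $\theta\mathbf Z_t\mathbf K^{-1}$, respectively. By (1.1),
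$$u_{i,t+1}=u_{i,t}-\eta\theta\nabla\ell(z_{i,t},Y_i).$$
Take $\mu_i$ from Lemma 2.2 and set $r_i=\mu_i-Y_i$. Apply (1.2) with $b=\mu_i$ and $v=r_i$. In each summand, the second inner product converges to the first, which is constant. Every summand is thus eventually nonnegative, and
$$\sup_t\langle r_i,u_{i,t}\rangle<\infty.\tag{2.3}$$
On the other hand, convexity of $\phi$ gives
$$\langle\psi(z),z\rangle\ge\phi(z)-\phi(0)\ge\max_a\langle a,z\rangle-C\ge\langle Y_i,z\rangle+\rho\|z\|-C.$$
Fix $\rho'$ with $\Delta(\kappa-1)/(\kappa+1)<\rho'<\rho$. Since $\psi(z_{i,t})\to\mu_i$, we have $\langle r_i,z_{i,t}\rangle\ge\rho'\|z_{i,t}\|-C$ for large $t$. Combining this with (2.3) and $\|r_i\|\le\Delta$ yields
$$\rho'\|z_{i,t}\|\le\Delta\|z_{i,t}-u_{i,t}\|+C.$$
Taking the Euclidean norm over $i$,
$$\rho'\|\mathbf Z_t\|\le\Delta\frac{\kappa-1}{\kappa+1}\|\mathbf Z_t\|+C.$$
So $\mathbf Z_t$ is bounded. Every $\mu_i$ is then interior, and Lemma 2.2 gives $\mu_i=Y_i$. Therefore $\mathbf Z_t$ converges, and $\mathbf W_t=\mathbf W_1+(\mathbf Z_t-\mathbf Z_1)\mathbf K^{-1}\mathbf X$ converges to a point of $\mathcal G$. □

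**Example 2.5.** Let $\mathbf X$ have independent standard Gaussian entries, with $d>4n$. With probability at least $1-2e^{-n/2}$, its singular values lie between $\sqrt d-2\sqrt n$ and $\sqrt d+2\sqrt n$ [15, Corollary 5.35]. Then $(\kappa-1)/(\kappa+1)<4\sqrt{n/d}$. On this event, gradient descent succeeds for all labels such that $d\ge16(\Delta/\rho)^2n$.

# Chapter 3

# Failure of Convergence

## 3.1 Traps

Our counterexamples are built in two stages. We first find a region that gradient descent cannot leave. We then add samples that carry the iterates from zero into this region.

**Definition 3.1.** An *$\varepsilon$-trajectory from* $\overline{\mathbf W}$ is a sequence with
$$\|\mathbf V_1-\overline{\mathbf W}\|\le\varepsilon,\qquad\mathbf V_{t+1}=\mathbf V_t-\eta\nabla R(\mathbf V_t+\mathbf E_t),\qquad\|\mathbf E_t\|\le\varepsilon,$$
where $\eta$ is admissible. The point $\overline{\mathbf W}$ is a *trap* if, for some $\varepsilon>0$, every such sequence satisfies $\inf_tR(\mathbf V_t+\mathbf E_t)>0$.

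Given a realisable dataset, a point $\overline{\mathbf W}$, a number $H>0$ and an integer $M\ge1$, we define an *enlarged dataset* in $(\mathbb R^d)^{M+1}$. Its blocks are indexed by $0,\dots,M$.

- Each original sample keeps its label and receives the feature $(X_i,HX_i/\sqrt M,\dots,HX_i/\sqrt M)$.
- For $1\le l\le M$ and $1\le j\le d$, a new sample has feature $\sqrt Me_j$ in block $l$ and zero elsewhere. Its label is $\psi(\overline{\mathbf W}e_j/H)$.

If $\mathbf W^*$ interpolates the original data, the enlarged data are interpolated by taking $\mathbf W^*-\overline{\mathbf W}$ in block $0$ and $\overline{\mathbf W}/(H\sqrt M)$ in every other block. If the original features are independent, so are the enlarged ones.

**Lemma 3.2.** For every $\varepsilon>0$, one can choose $H$ and $M$ with the following property. Run gradient descent on the enlarged dataset from zero, with any admissible stepsize. Its iterates have the form
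$$(\mathbf V_t-\overline{\mathbf W},\ \mathbf B_t/\sqrt M,\dots,\mathbf B_t/\sqrt M),$$
where $\mathbf B_t$ is bounded. From some time on, $\mathbf V_t$ is an $\varepsilon$-trajectory from $\overline{\mathbf W}$ for the original dataset, and the enlarged risk is at least $R(\mathbf V_t+\mathbf E_t)$.

In particular, if $\overline{\mathbf W}$ is a trap, gradient descent fails on a suitable enlarged dataset.

*Proof.* By symmetry, the last $M$ blocks remain equal. Put
$$\mathbf B^*=\overline{\mathbf W}/H,\qquad\mathbf E_t=H(\mathbf B_t-\mathbf B^*),\qquad D(\mathbf B)=\sum_{j=1}^d\ell(\mathbf Be_j,\psi(\mathbf B^*e_j)).$$
The enlarged risk equals $R(\mathbf V_t+\mathbf E_t)+MD(\mathbf B_t)$. The updates are
$$\begin{aligned}\mathbf V_{t+1}&=\mathbf V_t-\eta\nabla R(\mathbf V_t+\mathbf E_t),\\\mathbf B_{t+1}&=\mathbf B_t-\eta M\nabla D(\mathbf B_t)-\eta H\nabla R(\mathbf V_t+\mathbf E_t),\end{aligned}$$
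with $\mathbf V_1=\overline{\mathbf W}$ and $\mathbf B_1=0$. A stepsize admissible for the enlarged dataset is admissible for the original one and satisfies $\eta M\Delta^4\le1$.

We have $\nabla^2\ell(0,\psi(0))=\psi'(0)^2\succ0$. Hence there are $\alpha,\delta>0$ such that $\nabla^2\ell(z,\psi(z^*))\succeq\alpha\mathbf I$ whenever $\|z\|,\|z^*\|\le2\delta$. Fix $H$ with $\|\mathbf B^*\|\le\delta/2$. On the ball of radius $\delta$ about $\mathbf B^*$, the eigenvalues of $\nabla^2D$ lie in $[\alpha,\Delta^4]$.

Let $\Gamma=\sup\|\nabla R\|$, which is finite. If $H\Gamma/(M\alpha)\le\delta/2$, induction gives
$$\|\mathbf B_t-\mathbf B^*\|\le(1-\eta M\alpha)^{t-1}\frac\delta2+\frac{H\Gamma}{M\alpha}\le\delta.$$
Let $t_0$ be the first time with $\eta M\alpha(t_0-1)\ge\log M$. Then
$$\|\mathbf V_{t_0}-\overline{\mathbf W}\|\le\frac{\Gamma(1+\log M)}{M\alpha},\qquad\sup_{t\ge t_0}\|\mathbf E_t\|\le\frac HM\Big(\frac\delta2+\frac{H\Gamma}\alpha\Big).$$
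Neither bound depends on $\eta$, and both are at most $\varepsilon$ for large $M$. Finally, the enlarged risk is nonincreasing by (1.3), so a lower bound after time $t_0$ holds at all times. □

## 3.2 Escape through an Obtuse Angle

With independent features there are no spurious minima, so we look for a trap that extends to infinity. The mechanism uses three samples. The first prediction lies near the face where two facets meet at an obtuse angle, and its loss decreases as it slides along one facet towards that face. The other two predictions lie near the two facets and resist motion along them. We choose the features so that these forces together push all three samples further into saturation.

Throughout this section, $\mathcal F_2$ and $\mathcal F_3$ are adjacent facets whose outer unit normals satisfy
$$c:=\langle v_2,v_3\rangle\in(0,1).$$
Set $\mathcal F_1=\mathcal F_2\cap\mathcal F_3$, and $\mathcal F_i=\mathcal P$ for $i\ge4$. Write $\mathcal T_i=\mathcal T_{\mathcal F_i}$, and define
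$$\tau_2=cv_2-v_3,\qquad\tau_3=cv_3-v_2.$$
For $j=2,3$, we have the orthogonal decomposition $\mathcal T_j=\mathcal T_1\oplus\mathbb R\tau_j$, and $\tau_j$ points from $\mathcal F_1$ into $\mathcal F_j$. Direct calculation gives
$$\begin{gathered}\|\tau_2\|^2=1-c^2,\qquad\langle\tau_2,\tau_3\rangle=-c(1-c^2),\\c\tau_2+\tau_3=-(1-c^2)v_2,\qquad\tau_2+c\tau_3=-(1-c^2)v_3.\end{gathered}\tag{3.1}$$

Consider a dataset with $n\ge3$ independent features. Let $\mu_i$ be the orthogonal projection of $Y_i$ onto the affine hull of $\mathcal F_i$. Define
$$\mathcal L=\Big\{\sum_{i=1}^nu_iX_i^T:u_i\in\mathcal T_i\Big\},\qquad\mathcal V=\mathcal L+\mathbb R\,\tau_2X_1^T.$$
A matrix $\mathbf E$ is orthogonal to $\mathcal L$ exactly when $\mathbf EX_i\perp\mathcal T_i$ for all $i$. By independence, $\tau_2X_1^T\notin\mathcal L$. Let $\mathbf\Omega$ be the projection of $-\tau_2X_1^T$ onto $\mathcal L^\perp$, scaled to unit norm. Then
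$$\mathcal V=\mathcal L\oplus\mathbb R\mathbf\Omega,\qquad\langle\tau_2,\mathbf\Omega X_1\rangle<0.$$
For $a\in\mathcal A$, put
$$\beta_{i,a}=\langle\mu_i-a,\mathbf\Omega X_i\rangle.$$
This vanishes when $a\in\mathcal F_i$.

Call the pairs $(1,a)$ with $a\in\mathcal F_2\setminus\mathcal F_1$ *leading*. For such a pair, $a-\mu_1\in\mathcal T_1+h_a\tau_2$ with $h_a>0$, so $\beta_{1,a}>0$. Let $\lambda$ be the smallest value of $\beta_{1,a}$ over the leading pairs.

**Definition 3.3.** The dataset is *escaping* if the following hold.

1. $\mu_i\in\operatorname{ri}\mathcal F_i$ for all $i$.
2. $\langle\mu_1-Y_1,\tau_2\rangle>0$.
3. $\beta_{i,a}>2\lambda$ for every pair with $a\notin\mathcal F_i$ that is not leading.

A *base point* is a matrix $\mathbf W^\circ$ with $\psi_{\mathcal F_i}(\mathbf W^\circ X_i)=\mu_i$ for all $i$.

While the features stay independent, $\mathcal L$, $\mathbf\Omega$, $\mu_i$, $\beta_{i,a}$ and $\lambda$ depend continuously on the data. Escaping datasets therefore form an open set. The base points form a translate of $\mathcal L^\perp$, which also varies continuously.

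**Lemma 3.4.** Let $\mathbf W^\circ$ be a base point of an escaping dataset. There are $\varepsilon,s_0>0$ such that every $\varepsilon$-trajectory from $\mathbf W^\circ+s\mathbf\Omega$, with $s\ge s_0$, satisfies
$$\inf_tR(\mathbf V_t+\mathbf E_t)>0,\qquad\mathbf V_t=\lambda^{-1}(\log t)\,\mathbf\Omega+O(1),$$
and its component orthogonal to $\mathcal V$ converges. The same $\varepsilon$ and $s_0$ work for all datasets and base points sufficiently close to the given ones.

*Proof.* Write
$$\mathbf W=\mathbf W^\circ+\mathbf U+s\mathbf\Omega+\mathbf Q,\qquad\mathbf U\in\mathcal L,\quad\mathbf Q\perp\mathcal V.$$
Define
$$R_\infty(\mathbf W)=\tfrac12\sum_i\|\psi_{\mathcal F_i}(\mathbf WX_i)-Y_i\|^2=\tfrac12\sum_i\Big(\|\psi_{\mathcal F_i}(\mathbf WX_i)-\mu_i\|^2+\|\mu_i-Y_i\|^2\Big).$$
This function depends only on $\mathbf U$ and is minimised at $\mathbf U=0$. Its gradient is $L$-Lipschitz, by the calculation in Section 1.3. Its Hessian at $\mathbf W^\circ$ is the quadratic form
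$$\mathbf E\longmapsto\sum_i\|\psi_{\mathcal F_i}'(\mathbf W^\circ X_i)\mathbf EX_i\|^2,$$
whose kernel is $\mathcal L^\perp$. So there are $\alpha>0$ and $\delta\in(0,1]$ such that $R_\infty$ is $\alpha$-strongly convex in $\mathbf U$ for $\|\mathbf U\|\le2\delta$.

**Claim.** If $\delta$ is small enough, then for $\|\mathbf U\|,\|\mathbf Q\|\le2\delta$ and all sufficiently large $s$,
$$\|\nabla R-\nabla R_\infty\|\le Ce^{-\lambda s},\tag{3.2}$$
$$\operatorname{dist}(\nabla R,\mathcal V)\le Ce^{-2\lambda s},\tag{3.3}$$
$$-\langle\nabla R,\mathbf\Omega\rangle\asymp e^{-\lambda s},\tag{3.4}$$
$$R\ge\tfrac18\|\mu_1-Y_1\|^2.\tag{3.5}$$

In this region, $\mathbf WX_i=s\mathbf\Omega X_i+O(1)$. All $\beta_{i,a}$ are nonnegative, and for each $i$ some of them vanish. Hence
$$p_a(\mathbf WX_i)\asymp e^{-s\beta_{i,a}}.$$
Together with (2.1), this proves (3.2).

By condition 3, $m_{\mathcal F_2}(\mathbf WX_1)=O(e^{-2\lambda s})$ and $m_{\mathcal F_i}(\mathbf WX_i)=O(e^{-2\lambda s})$ for $i\ge2$. Up to this error, $\nabla\ell(\mathbf WX_1,Y_1)$ lies in $\mathcal T_2=\mathcal T_1\oplus\mathbb R\tau_2$, and $\nabla\ell(\mathbf WX_i,Y_i)$ lies in $\mathcal T_i$ for $i\ge2$. This proves (3.3).

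Next, $\psi(\mathbf WX_1)=\mu_1+O(\delta+e^{-\lambda s})$, which gives (3.5). By (1.2) with $b=\mu_i$,
$$-\langle\nabla R,\mathbf\Omega\rangle=\sum_i\sum_{a\notin\mathcal F_i}p_a(\mathbf WX_i)\,\beta_{i,a}\,\langle a-\psi(\mathbf WX_i),\psi(\mathbf WX_i)-Y_i\rangle.$$
For a leading pair, the last factor equals
$$h_a\langle\tau_2,\mu_1-Y_1\rangle+O(\delta+e^{-\lambda s}).$$
By condition 2, it is bounded below by a positive constant when $\delta$ is small and $s$ is large. The leading pairs thus contribute an amount of order $e^{-\lambda s}$, and the remaining pairs contribute $O(e^{-2\lambda s})$. This proves (3.4) and the claim.

Now take $\varepsilon\le\delta/2$, and take $s_0$ so large that the claim applies for $s\ge s_0-2$. Let $(\mathbf U_t,s_t,\mathbf Q_t)$, for $t\ge1$, be the coordinates of an $\varepsilon$-trajectory. We show by induction that
$$\|\mathbf U_t\|\le\delta,\qquad\|\mathbf Q_t\|\le\delta,\qquad s_t\ge s_0-1.\tag{3.6}$$
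This holds at $t=1$. If it holds up to time $t$, the claim applies at $\mathbf V_t+\mathbf E_t$. Strong convexity, smoothness and (3.2) give
$$\|\mathbf U_{t+1}\|\le(1-\eta\alpha)\delta+\eta(L\varepsilon+Ce^{-\lambda s_0}).$$
This is at most $\delta$ if $\varepsilon$ is small and $s_0$ is large. By (3.4),
$$s_{t+1}-s_t\asymp\eta e^{-\lambda s_t}.\tag{3.7}$$
These increments are positive, and they are at most $1$ if $s_0$ is large. Thus (3.3) gives
$$\|\mathbf Q_{t+1}-\mathbf Q_t\|\le C\eta e^{-2\lambda s_t}\le C\big(e^{-\lambda s_t}-e^{-\lambda s_{t+1}}\big).$$
Summing, $\|\mathbf Q_{t+1}\|\le\varepsilon+Ce^{-\lambda s_0}\le\delta$ for large $s_0$. This proves (3.6). The same sum shows that $\mathbf Q_t$ converges.

The lower bound on the risk follows from (3.5). By (3.7), $e^{\lambda s_{t+1}}-e^{\lambda s_t}\asymp\eta$, so $s_t=\lambda^{-1}\log t+O(1)$.

The choices of $\varepsilon$ and $s_0$ used the stepsize only through $\eta\le1/L$. Their other ingredients were upper bounds and positive lower bounds on quantities that are continuous in the dataset and the base point. They can therefore be made uniformly on a neighbourhood. □

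Do escaping datasets exist? Three samples suffice for every obtuse angle.

**Proposition 3.5.** If $\mathcal P$ is obtuse, there is an escaping dataset with $n=d=3$. On this dataset there is a nonempty open set of initialisations from which, for every admissible stepsize, $\inf_tR(\mathbf W_t)>0$ and $\|\mathbf W_t\|=\lambda^{-1}\log t+O(1)$.

*Proof.* Choose $\mu_i\in\operatorname{ri}\mathcal F_i$ for $i=1,2,3$. For small $\sigma>0$, set
$$Y_1=\mu_1+\sigma\big(\tau_3+\tfrac c2\tau_2\big),\qquad Y_2=\mu_2-\sigma v_2,\qquad Y_3=\mu_3-\sigma v_3.$$
The only facets containing $\mu_1$ are $\mathcal F_2$ and $\mathcal F_3$, and $\tau_3+\frac c2\tau_2$ has negative inner product with both their normals. So all three labels are interior, and each $Y_i$ projects to $\mu_i$. By (3.1),
$$\langle\mu_1-Y_1,\tau_2\rangle=\tfrac12\sigma c(1-c^2)>0.$$
This proves conditions 1 and 2.

For $\Lambda>0$, take the linearly independent features
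$$X_3=\Lambda(1,0,0),\qquad X_2=\Lambda(1,c^2-1,1),\qquad X_1=X_2+(1,1,0).$$
Consider
$$\mathbf\Omega_0=-\tau_2(e_1+e_2)^T-c\,\tau_3e_1^T=-\tau_2X_1^T+\tau_2X_2^T-\frac c\Lambda\tau_3X_3^T.$$
The second expression shows that $\mathbf\Omega_0\in-\tau_2X_1^T+\mathcal L$. By (3.1),
$$\begin{aligned}\mathbf\Omega_0X_3&=\Lambda(1-c^2)v_3,\\\mathbf\Omega_0X_2&=\Lambda c(1-c^2)v_2,\\\mathbf\Omega_0X_1&=\Lambda c(1-c^2)v_2-2\tau_2-c\tau_3.\end{aligned}$$
Each $\mathbf\Omega_0X_i$ is orthogonal to $\mathcal T_i$. Hence $\mathbf\Omega_0\perp\mathcal L$ and $\mathbf\Omega=\mathbf\Omega_0/\|\mathbf\Omega_0\|$.

Neither $\mathbf\Omega_0$ nor $\langle\tau_2,\mathbf\Omega_0X_1\rangle$ depends on $\Lambda$, so $\lambda$ does not either. On the other hand, $\langle\mu-a,v_j\rangle>0$ whenever $j\in\{2,3\}$, $\mu\in\mathcal F_j$ and $a\in\mathcal A\setminus\mathcal F_j$. Every $\beta_{i,a}$ in condition 3 therefore tends to infinity with $\Lambda$. The dataset is escaping for large $\Lambda$, and Lemma 3.4 with $\mathbf E_t=0$ gives the rest. □

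We now move the initialisation to zero and show that the example does not depend on an exact choice of data.

**Proposition 3.6.** If $\mathcal P$ is obtuse, there is a dataset with linearly independent features on which gradient descent fails, with $\|\mathbf W_t\|$ growing like $\log t$. For each fixed $\eta\in(0,1/L)$, the loss stays bounded away from zero and the iterates diverge for all sufficiently close datasets and all initialisations sufficiently close to zero.

*Proof.* Take the dataset of Proposition 3.5 and the trap $\overline{\mathbf W}=\mathbf W^\circ+s_0\mathbf\Omega$ of Lemma 3.4. Lemma 3.2 gives the first assertion.

Mark objects of the enlarged dataset with a tilde. The added samples have face $\mathcal P$, and their features span the last $M$ blocks. Thus $\widetilde{\mathcal L}$ consists of the matrices whose block $0$ lies in $\mathcal L$, and
$$\widetilde{\mathbf\Omega}=(\mathbf\Omega,0,\dots,0).$$
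The values $\beta_{i,a}$ of the first three samples are unchanged, so the enlarged dataset is escaping.

Fix $\eta$. By Lemmas 3.2 and 3.4,
$$\widetilde{\mathbf W}_t=\lambda^{-1}(\log t)\,\widetilde{\mathbf\Omega}+O(1),$$
and the component of $\widetilde{\mathbf W}_t$ orthogonal to $\widetilde{\mathcal V}$ converges. For every $i$, it follows that $m_{\mathcal F_i}(\widetilde{\mathbf W}_t\widetilde X_i)\to0$ and that $\Pi_{\mathcal F_i}\widetilde{\mathbf W}_t\widetilde X_i$ is bounded. The limiting prediction in Lemma 2.2 therefore lies in $\operatorname{ri}\mathcal F_i$. By that lemma, it equals $\mu_i$, and $\Pi_{\mathcal F_i}\widetilde{\mathbf W}_t\widetilde X_i$ converges.

These projections determine the component of $\widetilde{\mathbf W}_t$ in $\widetilde{\mathcal L}$. Hence, for some base point $\widetilde{\mathbf W}^\circ$,
$$\widetilde{\mathbf W}_t=\widetilde{\mathbf W}^\circ+s_t\widetilde{\mathbf\Omega}+o(1),\qquad s_t\to\infty.$$
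Apply Lemma 3.4 at this base point, obtaining $\tilde\varepsilon$ and $\tilde s_0$. Fix a time $t$ with
$$s_t>\tilde s_0,\qquad\|\widetilde{\mathbf W}_t-\widetilde{\mathbf W}^\circ-s_t\widetilde{\mathbf\Omega}\|<\tilde\varepsilon.$$
The $t$th iterate is continuous in the dataset and the initialisation. The direction is continuous in the dataset, and the base point can be chosen continuously. So this strict inequality persists under small perturbations, as does $\eta<1/L$. The last assertion of Lemma 3.4 completes the proof. □

Appending zero coordinates to the enlarged features changes nothing in this argument. The ratio $d/n$ can thus be arbitrarily large, and the perturbations may involve the appended coordinates.

## 3.3 Spurious Minima on Realisable Data

We return to Question 1, where the features may be dependent. A sample saturated against a facet holds the parameter in place along that facet. We will show that enough such samples hold it in place in every direction.

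Call a subspace *invariant* if $\psi'(z)$ maps it into itself for every $z$. Call $\psi$ *irreducible* if its only invariant subspaces are $\{0\}$ and $\mathbb R^k$.

A *pin* consists of a facet $\mathcal F$ with outer unit normal $v$, a point $\hat z\in\mathcal T_{\mathcal F}$, and a label of the form
$$y=\psi_{\mathcal F}(\hat z)-\sigma v\in\operatorname{int}\mathcal P,\qquad\sigma>0.$$
Its *offset* is $b=\hat z-\psi^{-1}(y)$.

**Lemma 3.7.** Let $\psi$ be irreducible and $k\ge2$. If $\mathbf E\in\mathbb R^{k\times k}$ satisfies $\Pi_{\mathcal F}\mathbf Ev=0$ and $\Pi_{\mathcal F}\mathbf Eb=0$ for every pin, then $\mathbf E=0$.

*Proof.* Let $\mathbf\Theta(y)=\psi'(\psi^{-1}(y))^{-1}$. Differentiating the second condition in $\sigma$ gives
$$\Pi_{\mathcal F}\mathbf E\,\mathbf\Theta(y)v=0.$$
For each facet, this holds on a nonempty open set of labels. By analyticity, it holds throughout $\operatorname{int}\mathcal P$. Thus every facet normal is an eigenvector of both $\mathbf E$ and $\mathbf E\mathbf\Theta(y)$.

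The normals span $\mathbb R^k$. A matrix having them all as eigenvectors is therefore diagonalisable, and its kernel is spanned by the normals outside its image. The matrices $\mathbf E$ and $\mathbf E\mathbf\Theta(y)$ have the same image, so they have the same kernel. That is, $\mathbf\Theta(y)^{-1}\ker\mathbf E=\ker\mathbf E$ for all $y$, and $\ker\mathbf E$ is invariant.

If $\mathbf E\ne0$, irreducibility makes $\mathbf E$ invertible. Each normal is then an eigenvector of every $\mathbf\Theta(y)=\mathbf E^{-1}(\mathbf E\mathbf\Theta(y))$, so it spans an invariant line. This contradicts irreducibility, since $k\ge2$. □

**Proposition 3.8.** Suppose that $\psi$ is not coordinatewise. Then, on some realisable dataset, $R$ has a local minimum with positive value and positive definite Hessian. Moreover, there is a realisable dataset on which gradient descent fails.

*Proof.* First let $\psi$ be irreducible, with $k\ge2$. By Lemma 3.7 and finite dimensionality, there are finitely many pins, indexed by $j$, such that
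$$\|\mathbf E\|\le C\sum_j\big(\|\Pi_{\mathcal F_j}\mathbf Ev_j\|+\|\Pi_{\mathcal F_j}\mathbf Eb_j\|\big)\qquad\text{for all }\mathbf E.\tag{3.8}$$
For large $\Lambda$, take the following samples in $\mathbb R^k\times\mathbb R^k$.

- For each pin $j$ and each $h\in\{\Lambda,\Lambda+1\}$, take the feature $(b_j+hv_j,\ \hat z_j+hv_j)$ with label $y_j$.
- For $l=1,\dots,k$, take the feature $(0,e_l)$ with label $\psi(e_l)$.

The matrix $(-\mathbf I,\mathbf I)$ interpolates. We find a local minimum near $\mathbf W^\circ=(0,\mathbf I)$. All constants below are independent of $\Lambda$.

Let $R_\infty$ be the risk with $\psi_{\mathcal F_j}$ in place of $\psi$ in the samples of the first kind. Each of its terms is minimised at $\mathbf W^\circ$, and its minimum value is $\sum_j\sigma_j^2>0$.

Let $q^2$, with $q\ge0$, be its Hessian form at $\mathbf W^\circ$ in a direction $(\mathbf E,\mathbf B)$. The samples of the second kind give $\|\mathbf B\|\le Cq$. Those of the first kind give
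$$\|\Pi_{\mathcal F_j}(\mathbf Eb_j+\mathbf B\hat z_j+h(\mathbf E+\mathbf B)v_j)\|\le Cq,\qquad h\in\{\Lambda,\Lambda+1\}.$$
Subtracting the two cases yields $\|\Pi_{\mathcal F_j}\mathbf Ev_j\|\le Cq$, and then $\|\Pi_{\mathcal F_j}\mathbf Eb_j\|\le C\Lambda q$. By (3.8), there is $\gamma>0$ with
$$\nabla^2R_\infty(\mathbf W^\circ)\succeq\gamma\Lambda^{-2}\mathbf I.$$

Consider the ball of radius $\Lambda^{-6}$ about $\mathbf W^\circ$. The third derivatives of $R_\infty$ are $O(\Lambda^3)$, so its Hessian varies by $O(\Lambda^{-3})$ on this ball. For samples of the first kind, the argument of $\psi$ is $\Lambda v_j+O(1)$ there. By (2.1), $R-R_\infty$ and its first two derivatives are exponentially small in $\Lambda$.

For large $\Lambda$, the risk $R$ is therefore positive and $\frac\gamma2\Lambda^{-2}$-strongly convex on the ball, and its gradient at the centre is exponentially small. Its values on the boundary exceed its value at the centre. So it has an interior minimiser $\overline{\mathbf W}$ with the required properties.

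Now let $\psi$ be any softmax-type nonlinearity that is not coordinatewise. Since $\psi'$ is symmetric, $\mathbb R^k$ is an orthogonal sum of minimal nonzero invariant subspaces. They cannot all be lines, so one of them, $\mathcal N$, has dimension at least two. The Jacobian is block diagonal, and hence
$$\psi(z+z')=\psi_{\mathcal N}(z)+\psi_{\perp}(z'),\qquad z\in\mathcal N,\quad z'\in\mathcal N^\perp.$$
Here $\psi_{\mathcal N}$ and $\psi_\perp$ are the softmax-type nonlinearities obtained by projecting the weighted set $\mathcal A$ onto the two subspaces. Apply the construction to the irreducible map $\psi_{\mathcal N}$, and add $\psi_\perp(0)$ to every label. The risk splits into two blocks. The features span the feature space, so the second block has a minimum at zero with value zero and positive definite Hessian. This proves the first assertion.

Finally, choose $\alpha,\delta>0$ such that $R$ is positive and $\alpha$-strongly convex within distance $2\delta$ of $\overline{\mathbf W}$. While an $\varepsilon$-trajectory stays within distance $\delta$ of $\overline{\mathbf W}$, it satisfies
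$$\|\mathbf V_{t+1}-\overline{\mathbf W}\|\le(1-\eta\alpha)\delta+\eta L\varepsilon.$$
For $\varepsilon=\alpha\delta/L\le\delta$, it never leaves that ball. So $\overline{\mathbf W}$ is a trap, and Lemma 3.2 gives the second assertion. □

## 3.4 The Classification

Combining Propositions 2.1 and 3.8, and Propositions 2.3 and 3.6, answers both questions.

**Theorem 3.9.** Let $\psi$ be a softmax-type nonlinearity with polytope $\mathcal P$. Consider gradient descent on the squared loss, with labels in $\operatorname{int}\mathcal P$ and with success and failure as in Definition 1.3.

1. If $\psi$ is coordinatewise, gradient descent succeeds on every realisable dataset. Otherwise, it fails on some realisable dataset.
2. If $\mathcal P$ is not obtuse, gradient descent succeeds on every dataset with linearly independent features. Otherwise, it fails on some such dataset, and its iterates diverge.

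A bounded Euclidean polytope with no obtuse dihedral angle is an orthogonal product of simplices with the same property [5]. It therefore has at most $2k$ facets. In the plane, only rectangles and triangles without an obtuse angle qualify.

In the following examples, a set $\mathcal A$ lying in a hyperplane is viewed inside that hyperplane. The normal component of $\mathbf W$ does not affect the predictions and is never updated.

**Example 3.10.** For softmax with $K\ge3$ classes, $\mathcal P$ is a regular simplex, whose dihedral angles equal $\arccos(1/(K-1))$. With strictly positive label vectors, gradient descent succeeds whenever the features are independent. However, a coordinatewise nonlinearity has a box as its polytope. Softmax is thus not coordinatewise, and gradient descent fails on some realisable dataset with dependent features.

**Example 3.11.** Let $\mathcal A$ consist of the indicator vectors of the $j$-element subsets of $K$ items, where $2\le j\le K-2$. The facets $a_1=0$ and $a_2=1$ have outer normals $\mathbf 1/K-e_1$ and $e_2-\mathbf 1/K$, with inner product $1/K$. By Lemma A.1, the polytope is obtuse. Selecting two items out of four already permits failure with independent features.

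**Example 3.12.** Consider two interacting binary variables with statistics $(s_1,s_2,s_1s_2)$. If $s_i\in\{-1,1\}$, the polytope is a regular tetrahedron, and gradient descent succeeds for all independent features. If $s_i\in\{0,1\}$, it has facets with outer normals $(-1,0,1)$ and $(0,-1,1)$, and gradient descent can fail. The two codings describe the same family of distributions.

# Chapter 4

# Conclusion

We have determined how far the convergence result of [1] extends among softmax-type nonlinearities. On arbitrary realisable data, it extends only to orthogonal products of scalar nonlinearities. With independent features, it extends exactly to the polytopes without obtuse dihedral angles. For every other polytope, gradient descent can miss the interpolators even though the loss has no other stationary point. Sufficiently well-conditioned features rule this out.

Our counterexamples concern the worst case. They persist under perturbation, but we have not estimated how often they occur for random features with $d$ close to $n$. We do not know whether the threshold in Proposition 2.4 is sharp. The classification also leaves open nonlinearities whose range is not a polytope.

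# Appendix A

# Polytopes without Obtuse Angles

The following facts are classical (compare [5]), and we include proofs for completeness. Denote the facets of $\mathcal P$ by $\mathcal F_j$ and their outer unit normals by $v_j$.

**Lemma A.1.** If $\mathcal P$ is not obtuse, then $\langle v_i,v_j\rangle\le0$ for all $i\ne j$.

*Proof.* Suppose that $\langle v_i,v_j\rangle>0$, and let $w$ maximise $\langle v_j,\cdot\rangle$ over $\mathcal F_i$. Within its hyperplane, $\mathcal F_i$ is cut out by the inequalities of the adjacent facets. Linear programming duality gives
$$v_j=\theta v_i+\sum_l\theta_lv_l,\qquad\theta_l\ge0,$$
where the sum is over the adjacent facets containing $w$. Taking the inner product with $v_i$ shows that $\theta>0$. For any $w'\in\mathcal F_j$,
$$0\le\langle v_j,w'-w\rangle\le\theta\langle v_i,w'-w\rangle\le0.$$
Thus $\mathcal F_j\subseteq\mathcal F_i$, which is impossible for distinct facets. □

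**Lemma A.2.** Suppose that $\mathcal P$ is not obtuse. Let $\mathcal F$ be a face, $\mu\in\mathcal F$ and $y\in\operatorname{int}\mathcal P$, with $r=\mu-y\perp\mathcal T_{\mathcal F}$. Then $\langle a-\mu,r\rangle<0$ for every $a\in\mathcal P\setminus\mathcal F$.

*Proof.* We may assume $\mathcal F\neq\mathcal P$. The normals of the facets containing $\mathcal F$ span $\mathcal T_{\mathcal F}^\perp$. Write $r=\sum_j\theta_jv_j$ over these facets. Since $y$ is interior, $\langle r,v_j\rangle>0$ for each of them.

Write $r=r^+-r^-$ by separating the positive and negative coefficients. If some coefficient were negative, Lemma A.1 would give
$$0<\langle r,r^-\rangle=\langle r^+,r^-\rangle-\|r^-\|^2\le0.$$
So all $\theta_j\ge0$. If some $\theta_j=0$, the same lemma gives $\langle r,v_j\rangle\le0$, again a contradiction. Hence all $\theta_j>0$.

Finally, $\langle a-\mu,v_j\rangle\le0$ for each of these facets. At least one inequality is strict, because their intersection is $\mathcal F$ and $a\notin\mathcal F$. □
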